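# A sharp uncertainty relation for parafermions and the Lovász theta bound for qudits

Claude

*Autonomous unpublished manuscript*

**Abstract.** For qubit Weyl operators, the sum of squared expectation values is at most the Lovász theta of the anti-commutation graph. We show that in every local dimension $d\ge3$ no function of theta bounds this sum. For $M$ parafermions $\chi_j$, no two of which commute, its maximum is $\Theta(M^{1-2/d})$. Parafermions instead satisfy $\sum_j|\langle\chi_j\rangle|^d\le1$, and this exponent is optimal. For arbitrary sets of qudit Weyl operators we restore the theta bound with exponent $2d-2$, which is optimal up to a factor of two.

## 1 Introduction

We study how large the expectation values of non-commuting Weyl operators can be in a single state. If $A$ is a set of qubit Weyl operators with anti-commutation graph $\Gamma_A$, then every state satisfies

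$$\sum_{W\in A}|\langle W\rangle|^2\le\vartheta(\Gamma_A).\tag{1}$$

This is the generalized uncertainty relation behind the tolerant stabilizer tester of Bao, van Dordrecht & Helsen [BDH24]. It goes back to [HO22, GHG23]. We ask what becomes of (1) for qudits of dimension $d$, where $\Gamma_A$ joins two operators whenever they do not commute.

Massar & Spindel [MS08] treated the pair $X,Z$. For large $d$ both expectations can be close to $1$, so (1) can fail by a factor approaching two. Bermejo Morán & Huber [MH24] computed semidefinite bounds for small sets. For prime $d$ and sets that form a group, Makuta, Kuzaka & Augusiak [MKA25] bounded the sum by the size of the largest commuting subset. Groups are the only case that the tester of [BDH24] uses.

These results leave open whether (1) holds in general up to a constant depending on $d$. We show that it does not, even for complete graphs. Let $\omega=e^{2\pi i/d}$, and consider the *parafermions* [FK80] on $M$ qudits,

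$$\chi_j=X_1\cdots X_{j-1}Z_j,\qquad \chi_j\chi_k=\omega\,\chi_k\chi_j\quad(j<k).$$

Their graph is complete, so $\vartheta=1$. Our main result determines their possible expectation values up to a constant factor.

**Theorem 1.** *Let $d\ge3$.*

*(a) Every state satisfies $\sum_{j=1}^M|\langle\chi_j\rangle|^d\le1$.*

*(b) For every probability vector $w$ there is a mixed state with $|\langle\chi_j\rangle|^d\ge w_j/640$ for all $j$.*

*In particular,*

$$\tfrac1{75}M^{1-2/d}\le\max_\psi\sum_{j=1}^M|\langle\psi|\chi_j|\psi\rangle|^2\le M^{1-2/d}.$$

So the exponent in (1) has to grow with $d$. Once it does, the theta bound holds for every set.

**Theorem 2.** *Let $d\ge3$, and let $A$ be a set of Weyl operators on any number of qudits.*

*(a) Every state satisfies $\sum_{W\in A}|\langle W\rangle|^{2d-2}\le\vartheta(\Gamma_A)$.*

*(b) If all commutation phases in $A$ lie in $\{1,\omega,\omega^{-1}\}$, the exponent can be lowered to $2\lceil d/2\rceil$.*

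*(c) For $0<p<d$, no function of $\vartheta(\Gamma_A)$ bounds $\sum_{W\in A}|\langle W\rangle|^p$, even for the sets in (b).*

Part (b) is therefore optimal for even $d$. For unrestricted sets we place the best exponent in $[d,2d-2]$, but we do not determine it.

We give two applications of Theorem 1. First, estimating all $M$ parafermions to a small constant error with single-copy measurements takes $M^{2/d}$ copies, up to a logarithm. Measurements in stabilizer bases need $\Omega(M)$ copies (Theorem 11). Second, for mixed states the parameter $M$ in the upper bound can be replaced by a constant multiple of one plus the entropy deficit (Theorem 12).

The proof of Theorem 1 uses the construction for (b) to prove (a). We build bosonic operators with any prescribed exchange phase and with large expectation values. Tensoring the parafermions with such operators makes them anti-commute, and the relation for anti-commuting operators then gives (a) up to a constant. An amplification argument removes the constant.

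**Remark:** Several ingredients are borrowed. The bosonic operators are smeared versions of the vertex operators used to construct anyons [CL99]. Tensoring with displacement operators to change commutation phases is used in dilation theory [GPSS21]. The lexicographic construction comes from [XSW24], and [SLH26] uses it for amplification. The arguments in Section 5 that turn an uncertainty relation into sample bounds follow [CCHL21, CGY24].

## 2 Preliminaries

We write $\langle U\rangle=\operatorname{Tr}(\rho U)$. When proving upper bounds for general unitaries we may assume that the state is pure, by purification.

### 2.1 Graph theoretic notions

The Lovász theta [Lov79] of a graph $\Gamma$ on $[M]$ is

$$\vartheta(\Gamma)=\max\Big\{\sum_{j,k}R_{jk}\ \Big|\ R\in\mathbb R^{M\times M},\ R\succeq0,\ \operatorname{Tr}R=1,\ R_{jk}=0\text{ on edges}\Big\}.$$

It equals $1$ for a complete graph. We write $\circ$ for the entrywise product. The following is immediate from the Schur product theorem.

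**Fact 3.** *If $G\succeq uu^T$ and $G'\succeq vv^T$ for real vectors $u,v$, then $G\circ G'\succeq(u\circ v)(u\circ v)^T$.*

### 2.2 Weyl operators and chains

On $\mathbb C^d$ let $X|k\rangle=|k+1\rangle$ and $Z|k\rangle=\omega^k|k\rangle$. For $x=(x_1,x_2)\in\mathbb Z_d^{2n}$ put $W_x=\bigotimes_i X^{x_{1,i}}Z^{x_{2,i}}$. Then

$$W_xW_y=\omega^{[x,y]}W_yW_x,\qquad[x,y]=x_2\cdot y_1-x_1\cdot y_2.$$

Since only $\chi_j$ contains $Z_j$, the parafermions have two useful properties.

- The $d^M$ monomials $\chi_1^{e_1}\cdots\chi_M^{e_M}$ with $e\in\mathbb Z_d^M$ are orthogonal in the trace inner product.
- Conjugation by a power of $X_j$ multiplies $\chi_j$ by any chosen $d$th root of unity and fixes the other parafermions.

It helps to let the exchange phase vary continuously.

**Definition 4.** For $h\ge0$, an *$h$-chain* is a sequence of unitaries $U_1,\dots,U_M$ on a Hilbert space such that $U_jU_k=e^{2\pi ih}U_kU_j$ for all $j<k$.

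The parafermions form a $1/d$-chain. The next lemma, proved in Appendix B, says that no other $1/d$-chain has larger expectation values.

**Lemma 5.** *For every $1/d$-chain, every state on its Hilbert space, and all $a_j\ge0$,*

$$\sum_ja_j|\langle U_j\rangle|\le\max_\psi\sum_ja_j|\langle\psi|\chi_j|\psi\rangle|.$$

### 2.3 Displacement operators

Let $\mathcal K$ be a complex Hilbert space, with inner product antilinear in the first argument. The bosonic Fock space over $\mathcal K$ carries unitaries $D(f)$, for $f\in\mathcal K$, and a vacuum vector $\Omega$. They satisfy

$$D(f)D(g)=e^{-2i\operatorname{Im}\langle f,g\rangle}D(g)D(f),\qquad\langle\Omega|D(f)|\Omega\rangle=e^{-\|f\|^2/2}.$$

Suppose that $\operatorname{Im}\langle f_j,f_k\rangle=-\pi/2$ for all $j<k$. Then, for every $h\ge0$,

$$U_j=D(\sqrt{2h}\,f_j)\ \text{ is an $h$-chain, and }\ \langle\Omega|U_j|\Omega\rangle=e^{-h\|f_j\|^2}.\tag{2}$$

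## 3 A generalized uncertainty relation for qudits

In this section we prove the upper bounds in Theorem 2. The exponent is twice the degree of a polynomial that vanishes on the non-trivial commutation phases.

**Lemma 6.** *Let $q(z)=\sum_{b=0}^rc_bz^b$ have degree $r\ge1$ and nonnegative coefficients. Let $U_1,\dots,U_M$ be unitaries and let $\Gamma$ be a graph on $[M]$. Suppose that for every edge $jk$ we have $U_jU_k=\zeta_{jk}U_kU_j$ with $q(\zeta_{jk})=0$. Then every state satisfies*

$$\sum_j|\langle U_j\rangle|^{2r}\le\vartheta(\Gamma).$$

*Proof.* Normalize $q(1)=1$, and let $\psi$ be the state. Multiply each $U_j$ by a phase so that $m_j=\langle U_j\rangle\ge0$. Define

$$G_{jk}=\langle U_j^\dagger U_k\rangle,\qquad G'_{jk}=\langle U_kU_j^\dagger\rangle.$$

The matrix $G$ is the Gram matrix of the vectors $U_j\psi$, and $G'$ is the transposed Gram matrix of the vectors $U_j^\dagger\psi$. Both have unit diagonal. Projecting the vectors onto $\psi$ shows that $G,G'\succeq mm^T$. On an edge, $G'_{jk}=\zeta_{jk}G_{jk}$.

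Now set

$$K=\operatorname{Re}\sum_{b=0}^rc_b\,G^{\circ(r-b)}\circ G'^{\,\circ b},\qquad u_j=m_j^r,$$

with the real part taken entrywise. The matrix $K$ has unit diagonal, and $K\succeq uu^T$ by Fact 3. On an edge, $K_{jk}=\operatorname{Re}\big(G_{jk}^r\,q(\zeta_{jk})\big)=0$.

We may assume $u\ne0$. Then $R_{jk}=u_jK_{jk}u_k/\|u\|^2$ is feasible for $\vartheta(\Gamma)$, and its value is $u^TKu/\|u\|^2\ge\|u\|^2$. ∎

The choice $q(z)=1+z$ recovers (1). It also shows that every $1/2$-chain, Hermitian or not, satisfies

$$\sum_j|\langle U_j\rangle|^2\le1.\tag{3}$$

*Proof of Theorem 2(a) and (b).* For (a), take $q(z)=1+z+\dots+z^{d-1}$. For (b) with $d$ even, take $q(z)=1+z^{d/2}$. For (b) with $d=2s+1$, take

$$q(z)=z^{s+1}+z^s+2\cos(\pi/d).$$

This vanishes at $\omega^{\pm1}$, because $\omega^s=-e^{-i\pi/d}$ and $\omega^{s+1}=-e^{i\pi/d}$. ∎

## 4 A sharp relation for parafermions

In this section we prove Theorem 1. Lemma 6 only produces even exponents, so a further idea is needed for odd $d$. We begin with the construction.

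**Lemma 7.** *For every $h\ge0$ and every probability vector $w$ with positive entries, there are an $h$-chain and a state such that $\langle U_j\rangle\ge(w_j/80)^h$ for all $j$.*

*Proof.* By (2), it suffices to find vectors with $\operatorname{Im}\langle f_j,f_k\rangle=-\pi/2$ for $j<k$ and $\|f_j\|^2\le\ln(80/w_j)$.

Split $[0,2\pi]$ into consecutive intervals $I_j$ of length $2\pi w_j$, with midpoints $t_j$. Define $f_j\in\ell_2(\{0,1,2,\dots\})$ by

$$f_j(0)=\sqrt{\frac\pi2}-i\,\frac{t_j-\pi}{\sqrt{2\pi}},\qquad f_j(l)=\frac1{\sqrt l}\mathop{\mathbb E}_{t\in I_j}e^{-ilt}\quad(l\ge1).$$

*Norms.* We have $|f_j(0)|^2\le\pi$. Put $L=\lfloor1/w_j\rfloor\ge1/(2w_j)$. Then

$$\sum_{l\ge1}|f_j(l)|^2=\sum_{l\ge1}\frac1l\Big(\frac{\sin\pi lw_j}{\pi lw_j}\Big)^2\le\sum_{l\le L}\frac1l+\frac1{2\pi^2w_j^2L^2}\le\ln\frac1{w_j}+1+\frac2{\pi^2}.$$

The norm bound follows, since $\pi+1+2/\pi^2<\ln80$.

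*Inner products.* Recall that $\sum_{l\ge1}\sin(lu)/l=(\pi-u)/2$ for $0<u<2\pi$. The partial sums are uniformly bounded, so we may average term by term. For $j<k$ this gives

$$\operatorname{Im}\sum_{l\ge1}\overline{f_j(l)}f_k(l)=-\mathop{\mathbb E}_{t\in I_j,\,t'\in I_k}\frac{\pi-(t'-t)}2=-\frac\pi2+\frac{t_k-t_j}2.$$

The coordinate $l=0$ contributes $(t_j-t_k)/2$, so the total is $-\pi/2$. ∎

We now use these chains to limit all others.

**Theorem 8.** *Let $0<h\le1/2$. Every $h$-chain satisfies, in every state,*

$$\sum_j|\langle U_j\rangle|^{1/h}\le1.$$

*Proof.* Discard the operators with zero expectation, and assume that some remain. Put $S=\sum_j|\langle U_j\rangle|^{1/h}$ and $w_j=|\langle U_j\rangle|^{1/h}/S$.

Let $V_1,\dots,V_M$ be the $(\frac12-h)$-chain that Lemma 7 provides for $w$. The operators $U_j\otimes V_j$ form a $1/2$-chain. Applying (3) in the product state gives

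$$1\ge\sum_j(Sw_j)^{2h}\Big(\frac{w_j}{80}\Big)^{1-2h}=S^{2h}\,80^{2h-1}.$$

Hence $S$ is bounded by a constant that depends only on $h$. Let $S_h<\infty$ be the supremum of $S$ over all $h$-chains, of all lengths, and all states.

Given an $h$-chain on $\mathcal H$ and a state $\psi$, define

$$U_{(j,k)}=U_j\otimes U_k^{(j)}\quad\text{on }\mathcal H\otimes\mathcal H^{\otimes M},$$

where $U_k^{(j)}$ is $U_k$ acting on the $j$th of the last $M$ factors. In lexicographic order these operators form an $h$-chain. Indeed, if $j<j'$ the phase comes from the first factor alone, and if $j=j'$ it comes from the $j$th extra factor alone.

In the state $\psi^{\otimes(M+1)}$ we have $\langle U_{(j,k)}\rangle=\langle U_j\rangle\langle U_k\rangle$, so the new chain has value $S^2$. Therefore $S_h^2\le S_h$, which gives $S_h\le1$. ∎

*Proof of Theorem 1.* Part (a) is Theorem 8 with $h=1/d$.

For (b), compactness lets us assume that all $w_j>0$. Put $r_j=(w_j/80)^{1/d}$, and fix a probability vector $a$. By Lemmas 5 and 7, some state of the $M$ qudits has $\sum_ja_j|\langle\chi_j\rangle|\ge\sum_ja_jr_j$.

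Apply powers of the $X_j$ to this state, so that every $\langle\chi_j\rangle$ has argument in $[-\pi/d,\pi/d]$. The resulting state satisfies

$$\sum_ja_j\big(\operatorname{Re}\langle\chi_j\rangle-\cos(\pi/d)\,r_j\big)\ge0.$$

The left side is affine in $a$ and in the state. By the minimax theorem, a single mixed state has $\operatorname{Re}\langle\chi_j\rangle\ge\cos(\pi/d)\,r_j$ for all $j$. This proves (b), because $\cos^d(\pi/d)$ increases with $d$ and equals $1/8$ at $d=3$.

For the last claim, the upper bound follows from (a) and Hölder's inequality. The lower bound is (b) with uniform $w$, using $640^{2/3}<75$. By convexity the maximum is attained at a pure state. ∎

*Proof of Theorem 2(c).* The parafermions have $\vartheta=1$, and Theorem 1(b) gives a state with $\sum_j|\langle\chi_j\rangle|^p\ge640^{-p/d}M^{1-p/d}$. ∎

In [BDH24], relation (1) is derived from a bound on the norms of linear combinations of Weyl operators. Anti-commuting qubit Weyl operators span a copy of $\ell_2$. Parafermions span a different space.

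**Corollary 9.** *For $d\ge3$ and $a\in\mathbb C^M$,*

$$\tfrac19\|a\|_{d/(d-1)}\le\Big\|\sum_ja_j\chi_j\Big\|\le2\|a\|_{d/(d-1)}.$$

*Proof.* By Theorem 1(a) and Hölder's inequality, the numerical radius is at most $\|a\|_{d/(d-1)}$. The norm is at most twice the numerical radius.

For the lower bound we may assume that all $a_j\ne0$. Lemmas 5 and 7, with $w_j\propto|a_j|^{d/(d-1)}$, give a state with $\sum_j|a_j\langle\chi_j\rangle|\ge80^{-1/d}\|a\|_{d/(d-1)}$. Aligning the terms by powers of the $X_j$ loses a factor $\cos(\pi/d)$. Finally, $80^{-1/d}\cos(\pi/d)\ge640^{-1/d}>1/9$. ∎

We have not optimized the constants, and (1) already fails for small $M$.

**Example 10.** Let $M=6$ and $T_{jk}=\operatorname{sgn}(k-j)$. The eigenvalues of $T$ are $\pm i$ and $\pm i(2\pm\sqrt3)$, so $\operatorname{Tr}|T|=10$. The matrix $\frac\pi2(|T|-iT)$ is positive semidefinite. It is therefore the Gram matrix of vectors to which (2) applies, and their average squared norm is $5\pi/6$. By Lemma 5, convexity and Cauchy–Schwarz, some state has

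$$\sum_{j=1}^6|\langle\chi_j\rangle|^2\ge6e^{-5\pi/(3d)}>1.04\qquad(d\ge3).$$

## 5 An estimation algorithm

The state in Theorem 1(b) defines a measurement that gives information about all the parafermions at once. Theorem 1(a) shows that this measurement is close to optimal. We count copies only, and make no claim about circuit size.

**Theorem 11.** *Let $d\ge3$, $M\ge2$ and $0<\epsilon\le1/10$. Suppose that we must estimate every $\operatorname{Tr}(\rho\chi_j)$ to within $\epsilon$, with probability at least $2/3$, by measuring one copy of an unknown state $\rho$ at a time.*

1. *$O(M^{2/d}\epsilon^{-2}\log M)$ copies suffice.*
2. *$\Omega(M^{2/d}\epsilon^{-2})$ copies are necessary, even with adaptive measurements.*
3. *$\Omega(M\epsilon^{-2})$ copies are necessary if each copy is measured in a stabilizer basis.*

*Proof.* For (1), let $\sigma$ be the state from Theorem 1(b) with uniform $w$. Measure each copy with the POVM $E_y=d^{-M}W_y\sigma W_y^\dagger$, where $y\in\mathbb Z_d^{2M}$. Expanding $\sigma$ in Weyl operators gives

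$$\sum_y\omega^{[x,y]}E_y=\overline{\operatorname{Tr}(\sigma W_x)}\,W_x.$$

So for $W_x=\chi_j$, the quantity $\omega^{[x,y]}/\overline{\operatorname{Tr}(\sigma\chi_j)}$ is an unbiased estimator of $\operatorname{Tr}(\rho\chi_j)$. Its modulus is at most $9M^{1/d}$. Hoeffding's inequality and a union bound prove the claim.

For (2), let $j\in[M]$ and $s\in\{\pm1\}$ be uniformly random, and set

$$\rho_{j,s}=d^{-M}\big(I+3s\epsilon(\chi_j+\chi_j^\dagger)\big).$$

Since $d\ge3$, we have $\operatorname{Tr}(\rho_{j,s}\chi_j)=3s\epsilon$. A successful algorithm therefore distinguishes this ensemble from the maximally mixed state with advantage at least $1/3$.

We may assume that all POVM elements have rank one. Consider a transcript of $N$ outcomes, with associated unit vectors $\psi_1,\dots,\psi_N$. By Jensen's inequality, its likelihood ratio satisfies

$$\mathop{\mathbb E}_{j,s}\prod_t\big(1+6s\epsilon\operatorname{Re}\langle\psi_t|\chi_j|\psi_t\rangle\big)\ge\exp\Big(\sum_t\mathop{\mathbb E}_j\tfrac12\ln\big(1-36\epsilon^2|\langle\psi_t|\chi_j|\psi_t\rangle|^2\big)\Big).$$

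We have $\frac12\ln(1-x)\ge-x$ on $[0,\frac12]$, and $\mathbb E_j|\langle\chi_j\rangle|^2\le M^{-2/d}$ by Theorem 1. So the ratio is at least $1-36N\epsilon^2M^{-2/d}$ for every transcript. The total variation distance is then at most $36N\epsilon^2M^{-2/d}$, which proves the claim.

For (3), note that in a stabilizer state each $|\langle\chi_j\rangle|$ is $0$ or $1$. At most one of them equals $1$, since no two parafermions share an eigenvector. The same argument therefore applies with $1/M$ in place of $M^{-2/d}$. ∎

## A An improved bound for mixed states

For the coordinates of a random bit string, Chang's inequality bounds the sum of squared biases by a multiple of the entropy deficit [IMR14]. For anti-commuting operators the sum is at most $1$, whatever the entropy. Parafermions lie between these two cases.

**Theorem 12.** *There is an absolute constant $C$ with the following property. Let $d\ge3$, let $\rho$ be a state on $M$ qudits, and put $\Delta=M\ln d+\operatorname{Tr}(\rho\ln\rho)$. Then*

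$$\sum_j|\langle\chi_j\rangle|^2\le C(1+\Delta)^{1-2/d}.$$

For each fixed $d$ the exponent is optimal. To see this, take the state of Theorem 1(b) on the first $k$ qudits and the maximally mixed state on the rest. Then $\Delta\le k\ln d$, and the sum is at least $k^{1-2/d}/75$.

*Proof.* Let $L=\lceil1+\Delta\rceil$, and let $\tau$ be the normalized trace. It suffices to show that $|\sum_ja_j\langle\chi_j\rangle|=O(L^{1/2-1/d})$ for every unit vector $a$.

*Blocks.* At most $L$ indices have $|a_j|^2>1/L$. By Theorem 1(a) and Hölder's inequality, they contribute at most $L^{1/2-1/d}$. Split the other indices greedily into at most $L+1$ consecutive blocks $J_l$, each with $\sum_{j\in J_l}|a_j|^2\le2/L$. Write

$$B_l=\sum_{j\in J_l}b_j\chi_j,\qquad b_j=\sqrt{L/2}\,a_j.$$

Let $\mathcal N_l$ be the $*$-algebra generated by the $\chi_j^\dagger\chi_k$ with $j,k\in J_l$. It commutes with the parafermions of every other block. The space $\mathcal E_l=\chi_j\mathcal N_l=\mathcal N_l\chi_j$ does not depend on the choice of $j\in J_l$, and it contains $B_l$.

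Any choice of one unitary from each $\mathcal E_l$ is a $1/d$-chain. Every contraction in the finite-dimensional algebra $\mathcal N_l$ is an average of unitaries in $\mathcal N_l$. Theorem 8 therefore gives, in every state,

$$\sum_l|\langle T_l\rangle|^d\le1\qquad\text{for all contractions }T_l\in\mathcal E_l.\tag{4}$$

*Tails.* Let $Y=\sum_{j\in J_l}|b_j|\xi_j$, where the $\xi_j$ are independent uniform $d$th roots of unity. A word in the parafermions is traceless unless the total exponent of each $\chi_j$ vanishes modulo $d$. Comparing term by term gives $\tau(|B_l|^{2k})\le\mathbb E|Y|^{2k}$ for every integer $k\ge0$. The real and imaginary parts of $Y$ are subgaussian with variance proxy $1$, so

$$\tau\big(e^{|B_l|^2/8}\big)\le\mathbb E\,e^{|Y|^2/8}\le\sqrt2.$$

Decompose $B_l=\sum_{u\ge0}2^uT_{l,u}$ according to its singular values. Here $T_{l,0}$ keeps those in $[0,1]$, and for $u\ge1$ the operator $2^uT_{l,u}$ keeps those in $(2^{u-1},2^u]$. Each $T_{l,u}$ is a contraction in $\mathcal E_l$.

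Let $\Pi_{l,u}\in\mathcal N_l$ be the support projection of $T_{l,u}^\dagger T_{l,u}+T_{l,u}T_{l,u}^\dagger$. Its rank is at most twice that of $T_{l,u}$. By Markov's inequality,

$$\tau(\Pi_{l,u})\le3e^{-s_u},\qquad s_u=4^u/32,$$

and this is trivially true for $u=0$ as well.

*Entropy.* Fix $u$, and put $N_u=\sum_l\Pi_{l,u}$. These projections commute. They are independent under $\tau$, because distinct monomials are orthogonal. The Gibbs variational principle gives

$$s_u\langle N_u\rangle\le\Delta+\ln\tau\big(e^{s_uN_u}\big)\le\Delta+(L+1)\ln4\le4L.$$

Hence $\langle N_u\rangle\le128L\cdot4^{-u}$.

*Conclusion.* Keeping $u$ fixed, measure all the $\Pi_{l,u}$. Each $T_{l,u}$ commutes with this measurement and vanishes when $\Pi_{l,u}=0$. In each post-measurement state, (4) and Hölder's inequality bound $\sum_l|\langle T_{l,u}\rangle|$ by the observed value of $N_u^{1-1/d}$. Averaging over the outcomes and using concavity, we get $\sum_l|\langle T_{l,u}\rangle|\le\langle N_u\rangle^{1-1/d}$ in the state $\rho$.

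The blocks therefore contribute at most

$$\sqrt{2/L}\,\sum_{u\ge0}2^u\big(128L\cdot4^{-u}\big)^{1-1/d}\le128\sqrt2\,L^{1/2-1/d}\sum_{u\ge0}2^{-u/3},$$

where we used $d\ge3$. ∎

## B Proof of Lemma 5

Let $U_1,\dots,U_M$ be a $1/d$-chain. Each $U_j^d$ commutes with every $U_k$. Let $C_j$ be the $d$th root of $U_j^d$ given by a fixed branch in the Borel functional calculus. The $C_j$ are unitaries that commute with each other and with every $U_k$. Hence the operators $\widehat U_j=C_j^{-1}U_j$ form a $1/d$-chain with $\widehat U_j^d=I$.

Let $\mathcal A$ be the algebra generated by the parafermions. Its $d^M$ monomials are linearly independent, so $\chi_j\mapsto\widehat U_j$ extends to a $*$-homomorphism on $\mathcal A$.

Let $\Sigma$ be the joint spectrum of the $C_j$. They generate a copy of $C(\Sigma)$ that commutes with the image of $\mathcal A$. We obtain a unital $*$-homomorphism on $C(\Sigma)\otimes\mathcal A=C(\Sigma,\mathcal A)$ that sends the function $c\mapsto c_j\chi_j$ to $U_j$.

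Such a map preserves operator inequalities. So for all complex $b_j$ and every state,

$$\operatorname{Re}\sum_jb_j\langle U_j\rangle\le\max_{c\in\Sigma}\max_\psi\operatorname{Re}\sum_jb_jc_j\langle\psi|\chi_j|\psi\rangle\le\max_\psi\sum_j|b_j|\,|\langle\psi|\chi_j|\psi\rangle|.$$

Choosing $|b_j|=a_j$, with phases such that $b_j\langle U_j\rangle\ge0$, proves the lemma. ∎
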